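# Structure Estimation for Ultrahigh-Dimensional Additive Hazards Models with Subject-Specific Baselines and Slopes

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Additive hazards regression; Minimax rate; Model pursuit; Time-dependent covariates; Unobserved heterogeneity.

*MSC 2020:* Primary 62N02; secondary 62C20, 62G05.

**Abstract:** We ask whether a nonlinear effect on the hazard can be distinguished from a linear effect that differs between subjects, when each subject fails at most once. For external covariates with diffusive paths, we show that it can. Every subject may have an unobserved baseline and an unobserved slope for each of the $p$ covariates, all varying in time and dependent on the covariates. No sparsity is assumed. If covariates are recorded for a time $\delta$ after failure and $p\ge n$, the minimax rate for estimating and identifying the nonlinear components is $(\log p/n)^{1/8}+\{\log p/(n\delta^2)\}^{1/2}$. If only the baseline is subject-specific, effects can be classified as zero, linear or nonlinear at the minimax rate $(\log p/n)^{1/4}+\{\log p/(n\delta)\}^{1/2}$. Under smooth dynamics the exponents $1/8$ and $1/4$ improve to any number below $1/2$, and normal inference is available. Identification fails when $\delta=0$.

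## 1. INTRODUCTION

The additive hazards model measures covariate effects as risk differences. Its estimating equation (Lin & Ying, 1994) is linear, which has made it a convenient setting for high-dimensional selection (Lin & Lv, 2013) and inference (Hou, Bradic, & Xu, 2019). Model pursuit asks in addition which effects are linear. It was studied for mean regression by Zhang, Cheng, & Liu (2011) and for the Cox model by Cao et al. (2016). Liu et al. (2021) posed it for ultrahigh-dimensional additive hazards models with time-dependent covariates. They based identifiability on positivity of the covariate density integrated over time, and analysed a penalized sieve estimator under sparsity and eigenvalue conditions.

These methods assume that all subjects share one baseline and one set of effects. That assumption bears directly on the question asked. If more susceptible subjects tend to be more exposed, the population curve bends although every individual curve is straight. Early failure of susceptible subjects also distorts population hazards (Aalen, 1988). A component declared nonlinear therefore need not be nonlinear for anyone.

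Existing remedies need further structure. Subject-specific slopes can be removed in panel data because each subject has several outcomes (Arellano & Bonhomme, 2012). For single events, Brinch (2007) treats frailty independent of the covariates, and Abbring & van den Berg (2003) use the timing of a treatment in a mixed proportional hazards model. Scheidegger, Guo, & Bühlmann (2023) allow hidden confounding in additive regression when it is dense and the signal is sparse.

Our method has several precursors. Bidirectional case-crossover designs compare exposure at the event with exposure before and after it (Navidi, 1998; Bateson & Schwartz, 1999); see Shahn, Hernán, & Robins (2023) for the assumptions behind case-crossover analyses. Flanders et al. (2011) use future exposure to detect confounding. Datta & Stein (2025) recover a common slope under spatial confounding by local differencing, and Stoltenberg, Mykland, & Zhang (2022) estimate covariations with an intensity from high-frequency events. Correlating a response with products of white-noise inputs goes back to Lee & Schetzen (1965). To our knowledge, no earlier result separates curvature from unrestricted, covariate-dependent slopes using one event per subject.

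We obtain three results. First, curvature is identifiable even when every subject carries $p+1$ unknown coefficient processes. Only a marginal form of time-integrated positivity is needed, but the covariates must be observed briefly after failure. Second, explicit estimators attain the minimax rate jointly in $n$, $p$ and the length $\delta$ of that observation. Variable selection under subject-specific baselines requires $\log p=o(n\delta)$, whereas model pursuit under subject-specific slopes requires $\log p=o(n\delta^2)$. Third, for smooth dynamics and fixed $\delta$, the rate is nearly parametric.

Section 2 gives the model and estimators, and Section 3 the theorems. Section 4 contains examples and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. ESTIMATION PROCEDURE

### 2.1. Model setting

Scale the study period to $[0,1]$. A filtration $(\mathcal F_t)$ satisfying the usual conditions carries a subject's covariates and latent risk factors. The covariate process $Z=(Z_1,\dots,Z_p)^T$ is a continuous semimartingale with $d[Z](t)=\Sigma(t)\,dt$. The matrix $\Sigma(t)$ is continuous, positive definite, unknown and possibly random.

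Given $\mathcal F_1$, the failure time $T^U$ and the censoring time $T^C$ are independent, with adapted hazards $\lambda$ and $\lambda_C$. The covariates are thus external. We assume

$$\lambda(t)=U(t)+\sum_{j=1}^p g_j(Z_j(t)),\tag{1}$$

where $U$ is an unobserved adapted process. In the usual model $U$ is deterministic. Put $T=T^U\wedge T^C\wedge1$, $\Delta=I(T=T^U)$ and $Y(t)=I(T\ge t)$. For some $\delta\in[0,1]$, we observe $n$ independent copies of

$$\big(T,\ \Delta,\ \{Z(t):t\le (T+\delta\Delta)\wedge1\}\big).$$

Define

$$A_j(t)=\int_0^t e_j^T\Sigma(u)^{-1}dZ(u),\qquad v_j(t)=\{\Sigma(t)^{-1}\}_{jj}.$$

Stochastic integrals with continuous adapted integrands can be constructed path by path, without reference to the law (Karandikar, 1995). Hence $\Sigma$ and $A_j$ are observable, however large $p$ is. We have $d[A_j]=v_j\,dt$ and $d[Z_l,A_j]=I(l=j)\,dt$.

For a semimartingale $F$, define $\partial_jF$ by

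$$d[F,A_j](t)=\partial_jF(t)\,dt.$$

This derivative is familiar from stochastic calculus (see Cont & Fournié, 2013). It obeys the product rule and is the ordinary partial derivative on smooth functions of $Z(t)$. It can be iterated when $\partial_jF$ has a semimartingale version.

We study each $g_j$ on a range of interest, scaled to $[0,1]$. For $k\in\{1,2\}$, **Model $k$** is (1) together with

$$\partial_j^kU(t)=0\quad\text{for almost all }(t,\omega)\text{ with }Z_j(t)\in[0,1],\qquad j=1,\dots,p.\tag{2}$$

Call a semimartingale $\gamma$ a *background process* if $[\gamma,Z]=0$. Examples are time-constant frailties, processes of finite variation, and diffusions driven by other noise. Such a process may influence the initial value and drift of $Z$, and may depend on the past of $Z$.

Model 1 allows any background process as $U$. Model 2 allows

$$U(t)=\gamma_0(t)+\sum_{j=1}^p\gamma_j(t)\varphi(Z_j(t))\tag{3}$$

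with background processes $\gamma_0,\dots,\gamma_p$. Here $\varphi$ is a fixed smooth, compactly supported function with $|\varphi|\le2$ and $\varphi(z)=z$ near $[0,1]$. Model 2 also allows interactions that are affine in each $\varphi(Z_j)$.

Since $U$ absorbs polynomials of degree below $k$, we set $g_j(0)=0$, and also $g_j'(0)=0$ if $k=2$. Let $\|\cdot\|_\infty$ be the supremum norm on $[0,1]$, and let $\operatorname{dist}(g)$ be the distance in this norm from $g$ to the affine functions. The nonlinear set is $\mathcal C=\{j:\operatorname{dist}(g_j)>0\}$. In Model 1, the active set is $\mathcal A=\{j:\|g_j\|_\infty>0\}$ and the linear set is $\mathcal B=\mathcal A\setminus\mathcal C$.

Fix a smooth nonzero taper $\chi$ with $0\le\chi\le1$, supported in $[\tau_0,1-\tau_0]$ for some $\tau_0>0$. The time-integrated marginal distribution among subjects at risk is

$$\mu_j(I)=\int_0^1\chi(t)P\{Z_j(t)\in I,\ T\ge t\}\,dt.$$

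**Proposition 1 (Identifiability).** *Consider Model $k$, for $k=1$ or $2$.*

*(i) Let $\delta>0$ and assume Conditions 1 and 2 of Section 3. If $\mu_j$ charges every open subinterval of $[0,1]$, then the law of the data determines $g_j$ on $[0,1]$.*

*(ii) Let $\delta=0$. For every small $\epsilon>0$, there are two models satisfying Conditions 1–4 that give the same law of the data. One has constant hazard, and the other has $g_1(z)=\epsilon z^2/2$ on $[0,1]$.*

### 2.2. Sieve estimation

We first estimate

$$\theta_j(\psi)=\int\psi\, g_j^{(k)}\,d\mu_j$$

for a bounded Borel function $\psi$ vanishing outside $[0,1]$. Suppressing $j$, write

$$\nabla_hF(t)=F(t+h)-F(t),\qquad X_h(t)=h^{-1}\nabla_hA_j(t),\qquad\psi_t=\psi(Z_j(t)).$$

For $k=1$, use the weight

$$w(t)=\psi_{t-h}X_h(t-h)-\psi_tX_h(t).\tag{4}$$

For $k=2$, put $R_{H,h}(t)=\psi_tX_H(t)X_h(t+H)$ and use

$$w(t)=\{R_{H,h}(t-H-h)-R_{H,h}(t-H)\}-\{R_{d,d}(t-d)-R_{d,d}(t)\}.\tag{5}$$

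The estimator $\hat\theta_j(\psi)$ is the sample mean of

$$W=\Delta\chi(T)w(T).$$

It is observable if $h\le\delta$ and, for (5), $2d\le\delta$. We always take $h$, $H+h$ and $2d$ to be at most $\tau_0$.

Evaluating a weight at the failure time integrates it, in expectation, against the unseen hazard path. Summation by parts then turns (4) into a realized covariation of that path with $A_j$, which measures the slope $\partial_j\lambda$. The first bracket of (5) measures how this slope responds to an earlier increment of $A_j$. The response is the curvature plus the product of the slope and the drift of $A_j$. The second bracket estimates that product from increments after the failure.

For smooth dynamics we use Richardson extrapolation. Let $w_h$ denote (4), or (5) with $H=d=h$. For an integer $r\ge1$ with $krh\le\delta\wedge\tau_0$, put

$$w=\sum_{l=1}^r(-1)^{l-1}\binom rl w_{lh}.\tag{6}$$

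### 2.3. Algorithm

Let $\eta=\{\log(np)/n\}^{1/2}$, and divide $[0,1]$ into $K=\lceil1/\eta\rceil$ equal intervals $I_1,\dots,I_K$. Each covariate is treated separately.

*Step 1.* If $k=1$, take $h=\eta\wedge\delta$. If $k=2$, take $h=\eta$, $H=\eta^{1/2}$ and $d=\eta^{1/2}\wedge(\delta/2)$.

*Step 2.* On one half of the sample, let $\hat\mu_j(I_b)$ be the mean of $\int\chi(t)Y(t)I\{Z_j(t)\in I_b\}\,dt$.

*Step 3.* On the other half, compute $\hat\theta_j(1_{I_b})$. Let $\hat s_j$ equal $\hat\theta_j(1_{I_b})/\hat\mu_j(I_b)$ on $I_b$, or zero if the denominator vanishes. Set

$$\hat g_j(x)=\int_0^x(x-y)^{k-1}\hat s_j(y)\,dy.$$

*Step 4.* For a threshold $\rho_n$, put $\hat{\mathcal C}=\{j:\operatorname{dist}(\hat g_j)>\rho_n\}$. If $k=1$, also put $\hat{\mathcal A}=\{j:\|\hat g_j\|_\infty>\rho_n\}$ and $\hat{\mathcal B}=\hat{\mathcal A}\setminus\hat{\mathcal C}$.

## 3. ASYMPTOTIC PROPERTIES

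The law of a subject, $p$ and $\delta$ may all depend on $n$. Write $\|\cdot\|_m$ for the $L_m(P)$ norm. We say that $F$ has drift $\dot F$ if $\dot F$ is progressive and $F(t)-\int_0^t\dot F$ is a martingale. The following bounds hold for all $j,t,u$, with a fixed $L\ge1$.

**Condition 1.** We have $v_j\le L$, and $A_j$ has a drift $a_j$ with $\|a_j(t)\|_m\le L\sqrt m$ for all $m\ge1$. If $k=2$, also $\|a_j(t)-a_j(u)\|_4\le L|t-u|^{1/2}$.

**Condition 2.** The hazards $\lambda$ and $\lambda_C$ are at most $L$. For $0\le l\le k$, the process $F=\partial_j^l\lambda$ satisfies $\|F(t)\|_2\le L$ and $\|F(t)-F(u)\|_2\le L|t-u|^{1/2}$. For $l<k$ it has a drift with $\|\dot F(t)\|_2\le L$. Moreover $g_j\in C^{k+1}(\mathbb R)$, with $\|g_j^{(k)}\|_\infty\le L$ and $\|g_j^{(k+1)}\|_\infty\le L$.

**Condition 3.** $\mu_j(I)\ge|I|/L$ for every interval $I\subset[0,1]$.

Condition 1 requires each covariate to have some instantaneous variation that the others do not explain. Condition 2 limits how fast the hazard and its slopes move. Neither restricts the number of nonzero components, and no eigenvalue condition is placed on the covariate levels.

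Define

$$r_{n,k}=\eta^{1/(2k)}+\eta\,\delta^{-k/2}=\Big\{\frac{\log(np)}n\Big\}^{1/(4k)}+\Big\{\frac{\log(np)}{n\delta^k}\Big\}^{1/2}.$$

**Theorem 1 (Estimation and structure identification).** *Assume Model $k$, Conditions 1–3 and $r_{n,k}\to0$. There is $C=C(L,\chi)$ such that, for all large $n$ and any $\rho_n\ge Cr_{n,k}$, the following hold with probability at least $1-1/n$:*

*(i) $\max_{j\le p}\|\hat g_j-g_j\|_\infty\le Cr_{n,k}$;*

*(ii) $\{j:\operatorname{dist}(g_j)>2\rho_n\}\subset\hat{\mathcal C}\subset\mathcal C$;*

*(iii) if $k=1$, $\{j:\|g_j\|_\infty>2\rho_n\}\subset\hat{\mathcal A}\subset\mathcal A$.*

Thus no linear effect is declared nonlinear, and recovery is exact when all nonzero signals exceed $2\rho_n$. Any threshold with $\rho_n/r_{n,k}\to\infty$ is admissible without knowledge of $L$.

Faster rates hold for smoother dynamics. Let $\pi(t)=\exp\{-\int_0^t(\lambda+\lambda_C)\}$.

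**Condition 4.** Every process formed from $1$, $a_j$ and $\chi\pi\lambda$ by finitely many products, drifts and applications of $\partial_j$ has a drift. Its $L_2$ norm is bounded by a constant that depends only on the operations used.

**Theorem 2 (Smooth dynamics).** *Assume Model $k$ and Conditions 1–4. Fix $r\ge1$ and use the weight (6).*

*(i) Let $h=\eta^{2/(2r+k)}\wedge\{\delta/(kr)\}$. Then Theorem 1 holds with $r_{n,k}$ replaced by*

$$\eta^{2r/(2r+k)}+\eta\,\delta^{-k/2},$$

*and with $C$ depending also on $r$ and the constants in Condition 4.*

*(ii) (Asymptotic normality.) Suppose also that $\lambda\ge1/L$ and $v_j\ge1/L$. Take $\psi=1_{[0,1]}$, and any $h$ with $krh\le\delta$ and $nh^{2r+k}\to0$. On the whole sample, put $O_i=\int\chi Y_i\psi(Z_{ij})\,dt$ and*

$$\beta_j=\frac{\theta_j(\psi)}{\mu_j([0,1])},\qquad\hat\beta_j=\frac{\sum_iW_i}{\sum_iO_i},\qquad\widehat{\mathrm{se}}_j=\frac{(\sum_iW_i^2)^{1/2}}{\sum_iO_i}.$$

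*Then $(\hat\beta_j-\beta_j)/\widehat{\mathrm{se}}_j\to N(0,1)$ in distribution, and $\widehat{\mathrm{se}}_j=O_p\{(nh^k)^{-1/2}\}$.*

In Model 1, $\beta_j$ is the coefficient of a linear component. In Model 2, it is an average curvature that vanishes for linear components, so (ii) gives a Wald test of linearity that is valid under subject-specific slopes.

**Theorem 3 (Optimality).** *Let $k\in\{1,2\}$, $p\ge n\ge2$ and $0<\delta\le1$. There are constants $c>0$ and $L_0=L_0(\chi)$ with the following property. For $\epsilon=c(1\wedge r_{n,k})$, there are laws $P_1,\dots,P_p$ in Model $k$ that satisfy Conditions 1–3 with $L=L_0$. Under $P_j$, the only nonzero component is $g_j$, and $g_j(z)=\epsilon z^2/2$ on $[0,1]$. All estimators $\tilde{\mathcal C}$ and $\tilde g_1,\dots,\tilde g_p$ satisfy*

$$\max_jP_j^n\big(\tilde{\mathcal C}\ne\{j\}\big)\ge1-p^{-1/4},\qquad\max_jP_j^n\Big(\max_l\|\tilde g_l-g_l\|_\infty\ge\epsilon/4\Big)\ge1-p^{-1/4}.$$

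*With $\epsilon=c(1\wedge\eta\delta^{-k/2})$, the laws can be chosen to satisfy Condition 4 as well, with fixed constants.*

Under $P_j$ we have $\mathcal A=\mathcal C=\{j\}$ and $\operatorname{dist}(g_j)=\epsilon/16$. For $p\ge n$, Theorems 1 and 3 therefore show that $r_{n,k}$ is both the minimax estimation rate and the order of the smallest identifiable signal. Signals of every fixed size can be identified if and only if $n\delta^k/\log p\to\infty$.

Under Condition 4, the minimax rate is $\eta\delta^{-k/2}$ whenever this tends to zero and $\delta\le\eta^\kappa$ for some fixed $\kappa>0$. For fixed $\delta$, every rate $(\log p/n)^\kappa$ with $\kappa<1/2$ is attainable.

Without Condition 4, the exponent halves with each differentiation. A similar loss appears in Norris's (1986) lemma, which bounds the coefficients of a semimartingale by a fractional power of its size. Theorem 3 shows that the loss is unavoidable here.

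## 4. EXAMPLES

**Example 1 (Spurious curvature).** Let $p=1$ and $Z(t)=\gamma+\sigma B(t)$, where $\gamma$ is uniform on $[0,1]$, $B$ is an independent Brownian motion and $\sigma>0$ is small. Let $\lambda(t)=2+\gamma\varphi(Z(t))$. Every subject's hazard is linear on $[0,1]$. Yet $\|\lambda(t)-2-Z(t)^2\|_2=O(\sigma)$, so a common parabola fits almost perfectly. Model 2 holds with $g_1=0$, and Theorem 1 gives $\hat{\mathcal C}=\emptyset$ with probability tending to one.

**Example 2 (All covariates active).** Let $\xi$ be any latent variable, and let $Z(0)\in[0,1]^p$ be a function of $\xi$. With independent Brownian motions $B_j$, let $dZ_j=b_j(\xi,Z_j)\,dt+dB_j$. Take $\lambda_C=0$ and

$$\lambda(t)=\gamma_0(\xi)+\sum_{j=1}^pc_j\{G_j(Z_j(t))+\gamma_j(\xi)\varphi(Z_j(t))\}\ge0,\qquad\sum_j|c_j|\le1.$$

Suppose that $\gamma_j$, $b_j$, $G_j$ and each of their derivatives in $z$ are bounded uniformly in $j$ and $\xi$. Applying a drift or a $\partial_j$ to a product of functions of single coordinates gives a bounded number of such products. Hence Conditions 1, 2 and 4 hold uniformly in $p$. Condition 3 follows from the Gaussian lower bound on the density of Brownian motion with bounded drift. The law of $\xi$ is unrestricted.

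## 5. DISCUSSION

For diffusive external covariates, model pursuit can be carried out for the individual hazard even though each subject supplies at most one event. The results also bear on study design. A short record after failure changes what is identifiable, and protection against heterogeneous slopes needs a longer record than protection against heterogeneous baselines.

The assumptions are not nested with those of Liu et al. (2021). The covariates under study must be continuously observed and unaffected by the failure. Time-constant and differentiable covariates may enter $U$, but their own effects are not estimated. Condition 2 also requires more of the baseline than integrability. We have not studied measurement error, dependence between subjects or finite-sample performance.

## APPENDIX

Constants $C$ and $c$ may change from line to line. We fix $j$ and usually omit it. Write $E_t=E(\cdot\mid\mathcal F_t)$ and

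$$q_l=\chi\pi\,\partial^l\lambda,\qquad0\le l\le k.$$

The process $\chi\pi$ is adapted, bounded and uniformly Lipschitz. So $q_l$ satisfies the bounds of Condition 2 with $C$ in place of $L$, and $\partial q_l=q_{l+1}$ for $l<k$.

Given $\mathcal F_1$, an observed failure has subdensity $\pi\lambda$, and $Y(t)$ has mean $\pi(t)$. With (2), this gives

$$EW=E\int q_0w\,dt,\qquad E|W|^m\le L\sup_tE|w(t)|^m,\qquad\theta(\psi)=E\int\psi_tq_k(t)\,dt.\tag{A.1}$$

Shifting the variable of integration yields

$$EW=\int E[\psi_tX_h(t)\nabla_hq_0(t)]\,dt\qquad\text{for (4)},\tag{A.2}$$

$$EW=\int E[R_{H,h}(t)\nabla_hq_0(t+H)-R_{d,d}(t)\nabla_dq_0(t)]\,dt\qquad\text{for (5)}.\tag{A.3}$$

Both integrals run over $[0,1-\tau_0]$, and the taper removes all boundary terms. Condition 1 and the exponential inequality for continuous martingales give

$$\|X_h(t)\|_m\le C\sqrt{m/h},\qquad m\ge1.\tag{A.4}$$

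**Lemma A.1.** *Under Conditions 1 and 2, if $l<k$ and $\phi$ is $\mathcal F_t$-measurable, then*

$$\big|E[\phi\{X_h(t)\nabla_hq_l(t)-q_{l+1}(t)\}]\big|\le C\|\phi\|_4\sqrt h.$$

*Proof.* Let $M^A$ and $M$ be the martingale parts of $A$ and $q_l$. Condition 2 gives $\|\nabla_hM\|_2\le C\sqrt h$. We have

$$\nabla_hA\,\nabla_hq_l=\nabla_hM^A\,\nabla_hM+\nabla_hM\int_t^{t+h}a+\nabla_hA\int_t^{t+h}\dot q_l.$$

By Hölder's inequality, the last two terms have $L_{4/3}$ norm at most $Ch^{3/2}$. The first has conditional mean $E_t\int_t^{t+h}q_{l+1}$, which is within $Ch^{3/2}$ of $hq_{l+1}(t)$ in $L_2$. Multiply by $\phi/h$ and take expectations. ∎

**Lemma A.2.** *Assume Model $k$ and Conditions 1 and 2. Then*

$$|EW-\theta(\psi)|\le C\kappa_0\|\psi\|_\infty,\qquad\|W\|_m\le Cm\kappa_1\|\psi\|_\infty\quad(m\ge1).\tag{A.5}$$

*For (4), $\kappa_0=\sqrt h$ and $\kappa_1=h^{-1/2}$. For (5), $\kappa_0=\sqrt H+\sqrt{h/H}+\sqrt d$ and $\kappa_1=(Hh)^{-1/2}+d^{-1}$.*

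*Proof.* We may take $\|\psi\|_\infty=1$. The moment bounds follow from (A.1), (A.4) and the Cauchy–Schwarz inequality. For (4), the bias bound follows from (A.2) and Lemma A.1 with $\phi=\psi_t$.

For (5), apply Lemma A.1 at time $t+H$ with $l=0$ and $\phi=\psi_tX_H(t)$:

$$E[R_{H,h}(t)\nabla_hq_0(t+H)]=E[\psi_tX_H(t)q_1(t+H)]+O(\sqrt{h/H}).$$

Write $q_1(t+H)=\nabla_Hq_1(t)+q_1(t)$. To the first part apply Lemma A.1 with $l=1$. For the second use $\|E_tX_H(t)-a(t)\|_4\le C\sqrt H$. This gives

$$E[R_{H,h}(t)\nabla_hq_0(t+H)]=E[\psi_t\{q_2(t)+a(t)q_1(t)\}]+O(\sqrt H+\sqrt{h/H}).\tag{A.6}$$

Next, $\psi_tX_d(t)\nabla_dq_0(t)$ is $\mathcal F_{t+d}$-measurable and has $L_{4/3}$ norm at most $C$. Also $\|E_{t+d}X_d(t+d)-a(t)\|_4\le C\sqrt d$. Hence

$$\begin{aligned}E[R_{d,d}(t)\nabla_dq_0(t)]&=E[\psi_ta(t)X_d(t)\nabla_dq_0(t)]+O(\sqrt d)\\&=E[\psi_ta(t)q_1(t)]+O(\sqrt d),\end{aligned}\tag{A.7}$$

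by Lemma A.1 with $\phi=\psi_ta(t)$. Subtract (A.7) from (A.6), and use (A.3) and (A.1). ∎

**Lemma A.3.** *Assume Model $k$ and Conditions 1, 2 and 4. The weight (6) satisfies (A.5) with $\kappa_0=h^r$ and $\kappa_1=h^{-k/2}$.*

*Proof.* The moment bound follows from Lemma A.2. Let $\mathcal R$ be the linear span of the processes in Condition 4. It is closed under products, so its elements have bounded moments of every order. For $F\in\mathcal R$, put $\mathcal KF=aF+\partial F\in\mathcal R$.

For $F,G\in\mathcal R$ and $u\ge t$, integration by parts shows that $F(u)\{A(u)-A(t)\}+G(u)$ has drift

$$\dot F(u)\{A(u)-A(t)\}+\mathcal KF(u)+\dot G(u).$$

The local martingales that arise are true martingales, by the Burkholder–Davis–Gundy and Cauchy–Schwarz inequalities. The drift has the same form as the process itself. Repeated integration therefore gives, for every $J\ge1$,

$$E_t[F(t+h)X_h(t)]=\mathcal KF(t)+\sum_{i=1}^{J-1}h^iF_i(t)+O(h^J).\tag{A.8}$$

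Here $F_i\in\mathcal R$ does not depend on $h$, and the remainder bound holds in every $L_m$, uniformly in $t$.

If $k=1$, it follows that $E_t[X_h(t)\nabla_hq_0(t)]$ is a polynomial in $h$ up to $O(h^r)$. Its constant term is $\mathcal Kq_0-q_0\mathcal K1=q_1$.

If $k=2$ and $H=d=h$, the integrand of (A.3) is the expectation of $\psi_t$ times

$$E_t\big[X_h(t)X_h(t+h)\{q_0(t+2h)-2q_0(t+h)+q_0(t)\}\big].$$

Apply (A.8) at time $t+h$ with $J=r+1$. By (A.4), the remainder contributes $O(h^{r+1/2})$. Then apply (A.8) at time $t$. The result is again a polynomial in $h$ up to $O(h^r)$. By the product rule, its constant term is

$$\mathcal K^2q_0-2\mathcal K(aq_0)+q_0\mathcal Ka=\partial^2q_0=q_2.$$

In both cases, $w_h$ gives $EW=\theta(\psi)+\sum_{i=1}^{r-1}c_ih^i+O(\|\psi\|_\infty h^r)$, with $c_i$ independent of $h$. Finally, $\sum_{l=1}^r(-1)^{l-1}\binom rl l^i$ equals $1$ for $i=0$ and $0$ for $1\le i<r$. ∎

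**Lemma A.4.** *Assume Conditions 2 and 3. Let the weight be linear in $\psi$ and satisfy (A.5) with $\kappa_1\ge1$. If $\eta$ is small enough, then with probability at least $1-1/n$,*

$$\max_j\|\hat g_j-g_j\|_\infty\le C(\kappa_0+\kappa_1\eta).$$

*Proof.* We use Bernstein's inequality in the following form (Vershynin, 2018, Proposition 2.7.1 and Theorem 2.8.1). If $\|W\|_m\le m\kappa$ for all $m\ge1$, then the mean of $n$ copies deviates from $EW$ by more than $C\kappa(\sqrt{x/n}+x/n)$ with probability at most $2e^{-x}$. Each concentration bound below is applied at most $pK$ times, with $x$ a large multiple of $\log(np)$. All of them then hold together with probability at least $1-1/n$.

Write $\mu_b=\mu_j(I_b)\ge1/(LK)$ and $e_b=\hat\mu_j(I_b)/\mu_b-1$. The occupation times in Step 2 lie in $[0,1]$, so their variance is at most $\mu_b$. Bernstein's inequality for bounded variables gives

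$$|e_b|\le C(\eta\mu_b^{-1/2}+\eta^2\mu_b^{-1})\le C\sqrt\eta\le1/2.$$

Let $s_b=\mu_b^{-1}\int_{I_b}g_j^{(k)}d\mu_j$. Then $|s_b|\le L$, and $|s_b-g_j^{(k)}|\le L/K$ on $I_b$.

For a grid point $z=b_0/K$, put $\psi^z=\sum_{b\le b_0}1_{I_b}/\{K\hat\mu_j(I_b)\}$. Then $\int_0^z\hat s_j=\hat\theta_j(\psi^z)$ and $\|\psi^z\|_\infty\le2L$. Conditionally on the first half of the sample, (A.5) gives

$$|\hat\theta_j(\psi^z)-\theta_j(\psi^z)|\le C(\kappa_0+\kappa_1\eta).$$

Moreover,

$$\theta_j(\psi^z)=\frac1K\sum_{b\le b_0}\frac{s_b}{1+e_b}=\int_0^zg_j^{(k)}-\frac1K\sum_{b\le b_0}s_be_b+O(\eta).$$

The middle term is a centred mean of independent variables bounded by $L^2$, because a subject's occupation times sum to at most one. By Hoeffding's inequality it is $O(\eta)$.

Interpolating between grid points adds $O(1/K)$. Thus $\sup_z|\int_0^z(\hat s_j-g_j^{(k)})|\le C(\kappa_0+\kappa_1\eta)$. This is the claim for $k=1$, and one more integration gives it for $k=2$. ∎

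The next two lemmas construct alternatives that are hard to detect. Let $P_0$ be the law of the data when $Z$ is standard Brownian motion started at zero, $\lambda\equiv1$ and $\lambda_C=0$. Put $B=Z_j$ and $\Phi(t)=\varphi_k(B(t))$, where $\varphi_1=\varphi^2/2$ and $\varphi_2=\varphi$. Then

$$\epsilon\Phi^k/k!=\epsilon\varphi(B)^2/2.$$

An *$\epsilon$-alternative at $j$* is a law in Model $k$ with $g_j=\epsilon\varphi^2/2$, all other components zero, and $\lambda_C=0$. It must satisfy Conditions 1–3 with a constant that depends only on $\chi$ and the fixed function $\varphi$. We write $\chi^2(P,P_0)$ for the chi-squared divergence.

**Lemma A.5.** *For all small $\epsilon$, there is an $\epsilon$-alternative $P_j$ with $\chi^2(P_j,P_0)\le C\epsilon^{4k}$.*

*Proof.* Keep $Z$ Brownian. For a process $G$ with $G(0)=0$ and $dG=\dot G\,dt+\partial G\,dB$, define

$$\mathcal T_hG(t)=\int_0^te^{-(t-u)/h}dG(u)=G(t)+V(t),\qquad V(t)=-\frac1h\int_0^te^{-(t-u)/h}G(u)\,du.$$

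Then $|V|\le\sup|G|$ and $\dot V=-\mathcal T_hG/h$. If $\|\dot G\|_2\le C$ and $\|\partial G\|_2\le C\sqrt h$ at all times, Minkowski's inequality and the Itô isometry give

$$\|\mathcal T_hG(t)\|_2\le Ch,\qquad\|\dot V(t)\|_2\le C.\tag{A.9}$$

Let $G_1=\mathcal T_{\epsilon^2}(\epsilon\Phi)=\epsilon\Phi+V_1$. By (A.9), $\|G_1\|_2\le C\epsilon^2$ and $\|\dot V_1\|_2\le C$.

For $k=2$, consider $G=\epsilon\Phi^2/2+V_1\Phi$. Its derivative is $\partial G=G_1\varphi'(B)$, and its drift is $\dot V_1\Phi+O(\epsilon)$. So (A.9) applies with $h=\epsilon^4$:

$$G_2=\mathcal T_{\epsilon^4}G=\epsilon\Phi^2/2+V_1\Phi+V_2,\qquad\|G_2\|_2\le C\epsilon^4,\quad\|\dot V_2\|_2\le C.$$

All of $V_1,V_2,G_1,G_2$ are bounded by $C\epsilon$. Set $\lambda=1+G_k$, which lies in $[1/2,3/2]$ for small $\epsilon$. Then $U=1+V_1$ if $k=1$, and $U=1+V_2+V_1\varphi(Z_j)$ if $k=2$, so (2) holds.

Each $\partial^l\lambda$ is a sum of terms $f(B)$ and $V_if(B)$, where $f$ and its derivatives are bounded. This gives Condition 2. Condition 1 holds with $a=0$ and $v=1$. Condition 3 follows from $\pi\ge e^{-3/2}$ and the Gaussian density of each $Z_l(t)$.

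Even if the whole path is observed, the likelihood ratio is

$$\Lambda=\{1+G_k(T)\}^\Delta\exp\Big(-\int_0^TG_k\Big),\qquad|\Lambda-1|\le C|G_k(T)|+C\int_0^1|G_k|.$$

Under $P_0$, $T$ is independent of the path. Hence $E_0(\Lambda-1)^2\le C\sup_t\|G_k(t)\|_2^2\le C\epsilon^{4k}$. Observing less cannot increase the divergence. ∎

**Lemma A.6.** *For all small $\epsilon$ and all $\delta\in[0,1]$, there is an $\epsilon$-alternative $P_j$ with $\chi^2(P_j,P_0)\le C\epsilon^2\delta^k$. It satisfies Condition 4 with fixed constants.*

*Proof.* We introduce a latent type and prescribe its posterior distribution among survivors. The equation for that posterior is a finite-state filter of the kind studied by Wonham (1965).

*Construction.* Under a reference measure $Q$, let $Z$ be standard Brownian motion. Let $\xi$ be independent of $Z$, $\mathcal F_0$-measurable, and uniform on three points of $\mathbb R^2$ with $E\xi=0$ and $E\xi\xi^T=I$. Then $|\xi|=\sqrt2$. Write $E_\xi$ for the average over these points with the path held fixed.

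For a small constant $c_0$, put

$$s(t)=c_0\varphi_k'(B(t))\binom1{-\Phi(t)},\qquad\alpha(t)=-\frac\epsilon{c_0}\begin{cases}(1,0)^T,&k=1,\\(\Phi(t),1)^T,&k=2.\end{cases}$$

Let $\Gamma(x)=E_\xi[(1+\xi^Tx)\,\xi(\xi-x)^T]$, and let $\zeta$ solve

$$d\zeta=s\,dB-\Gamma(\zeta)\alpha\,dt,\qquad\zeta(0)=0.\tag{A.10}$$

By Itô's formula, (A.10) is equivalent to $\zeta=c_0(\Phi,-\Phi^2/2)^T+V$ with

$$\dot V=-c_0b(B)-\Gamma(\zeta)\alpha,\qquad V(0)=0,$$

where $b$ is half the second derivative of $(\varphi_k,-\varphi_k^2/2)^T$. This is a locally Lipschitz ordinary differential equation for each path.

While $|\zeta|\le1/4$, we have $|\zeta|\le C(c_0+\epsilon/c_0)$. Fix $c_0$ small, and then take $\epsilon$ small. The solution then exists on $[0,1]$, satisfies $|\zeta|<1/4$, and depends only on $B$. Define

$$N=1+\xi^T\zeta\in[1/2,3/2],\qquad a=\xi^Ts/N,\qquad\nu=\alpha^T(\xi-\zeta).$$

Let $\mathcal E$ be the stochastic exponential of $\int a\,dB$. The alternative has path law $\mathcal E(1)\,dQ$ and hazard $\lambda=1+\nu$, where $|\nu|\le C\epsilon\le1/2$. By Girsanov's theorem, $Z_j$ has drift $a$.

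*The key identity.* We have $E_\xi(N\nu)=0$. Every mean-zero function $f$ on the three points equals $\xi^TE_\xi(\xi f)$. Hence $N\nu=\xi^T\Gamma(\zeta)\alpha$, and (A.10) gives $dN=N(a\,dB-\nu\,dt)$. Therefore

$$\mathcal E(t)\exp\Big(-\int_0^t\nu\Big)=N(t),\qquad E_\xi N(t)=1.\tag{A.11}$$

*The conditions.* Substituting for $\zeta$ gives

$$\lambda=\epsilon\Phi^k/k!+1+\alpha^T(\xi-V).$$

Since $V$ is Lipschitz, $U=1+\alpha^T(\xi-V)$ is a background process if $k=1$, and has the form (3) if $k=2$.

The processes $a$, $\lambda$ and $\chi\pi\lambda$ are smooth functions of the state $(t,B,\zeta,\pi)$, given $\xi$. So are the drift and diffusion coefficients of that state. On the range of the state, these functions and all their derivatives are bounded uniformly in $\epsilon$. Itô's formula now gives Conditions 1, 2 and 4. By (A.11), each $\mu_l$ is the same as under $P_0$, which gives Condition 3.

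*The likelihood ratio.* For a subject who survives to time $1$, the ratio with respect to $P_0$ is $E_\xi N(1)=1$. For a failure at time $t$, the path is observed up to $t'=(t+\delta)\wedge1$. By (A.11), the ratio is

$$\Lambda_t=E_\xi\Big[\mathcal E(t')\{1+\nu(t)\}e^{-\int_0^t\nu}\Big]=E_\xi\Big[N(t')\{1+\nu(t)\}e^{\int_t^{t'}\nu}\Big].$$

The last exponential is $1+O(\epsilon\delta)$, and $E_\xi[N(t')\nu(t)]=\alpha(t)^T\{\zeta(t')-\zeta(t)\}$. So (A.10) gives

$$\Lambda_t-1=\int_t^{t'}\alpha(t)^Ts(u)\,dB(u)+O(\epsilon\delta),$$

with a deterministic bound on the remainder. The integrand is

$$\alpha(t)^Ts(u)=\begin{cases}-\epsilon\varphi_1'(B(u)),&k=1,\\ \epsilon\varphi'(B(u))\{\Phi(u)-\Phi(t)\},&k=2.\end{cases}$$

The Itô isometry yields $E_Q(\Lambda_t-1)^2\le C\epsilon^2\delta^k$. Integrate against the null failure density $e^{-t}$. ∎

**Proof of Proposition 1.** (i) Let $h\to0$, with $H=d=\sqrt h$ if $k=2$. The variable $W$ is eventually observable, and Lemma A.2 gives $EW\to\theta_j(\psi)$. The law of the data thus determines both $\mu_j$ and the measure $g_j^{(k)}d\mu_j$ on $[0,1]$. By continuity it determines $g_j^{(k)}$ there, and the normalization determines $g_j$.

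(ii) With $\delta=0$, Lemma A.6 gives $P_1=P_0$. ∎

**Proof of Theorem 1.** If $k=1$, Step 1 gives

$$\kappa_0+\kappa_1\eta=\sqrt h+\eta/\sqrt h\le Cr_{n,1}.$$

If $k=2$, then $r_{n,2}\to0$ implies $h=\eta\le\delta$ for large $n$, so $W$ is observable. Step 1 gives

$$\kappa_0\le3\eta^{1/4},\qquad\kappa_1\eta\le\eta^{1/4}+\eta^{1/2}+2\eta/\delta.$$

Part (i) follows from Lemmas A.2 and A.4. Parts (ii) and (iii) follow because $\operatorname{dist}$ and $\|\cdot\|_\infty$ are 1-Lipschitz in the supremum norm. ∎

**Proof of Theorem 2.** (i) Lemmas A.3 and A.4 give the error bound $C(h^r+\eta h^{-k/2})$. Insert the stated $h$.

(ii) We first show that $EW^2\ge ch^{-k}$. Put $t_1=t+(kr-1)h$ and $D=\nabla_hA(t_1)$. Only the term $l=r$ of (6) looks beyond $t_1$. Hence $w(t)=w'+w''D$, where $w'$ and $w''$ are $\mathcal F_{t_1}$-measurable and

$$|w''|=\psi_t|X_{rh}(t)|^{k-1}/(rh).$$

Since $v\ge1/L$,

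$$\operatorname{Var}(D\mid\mathcal F_{t_1})\ge\frac h{2L}-E_{t_1}\Big(\int_{t_1}^{t_1+h}a\Big)^2,\qquad E[\psi_tX_{rh}(t)^2]\ge\frac{E\psi_t}{2Lrh}-C.$$

Also $\|w''\|_4^2\le Ch^{-k-1}$ by (A.4). It follows that

$$Ew(t)^2\ge E[(w'')^2\operatorname{Var}(D\mid\mathcal F_{t_1})]\ge ch^{-k}E\psi_t-Ch^{1-k}.$$

Now $EW^2=E\int\chi(t)^2\pi\lambda w^2\,dt$ and $\pi\lambda\ge e^{-2L}/L$. By the Cauchy–Schwarz inequality, $\int\chi(t)^2E\psi_t\,dt\ge\mu_j([0,1])^2\ge L^{-2}$. Since $h\to0$, the lower bound follows.

Lemma A.3 gives $EW^4\le Ch^{-2k}$ and $E(W-\beta_jO)=O(h^r)$. Also $|\beta_jO|\le L$, so $\operatorname{Var}(W-\beta_jO)/EW^2\to1$. Lyapunov's theorem and $nh^{2r+k}\to0$ give

$$\sum_i(W_i-\beta_jO_i)\big/(nEW^2)^{1/2}\to N(0,1).$$

Chebyshev's inequality gives $\sum_iW_i^2/(nEW^2)\to1$ and $\sum_iO_i/\{n\mu_j([0,1])\}\to1$ in probability. Both claims follow. ∎

**Proof of Theorem 3.** Use Lemma A.5 if the first term of $r_{n,k}$ is the larger, and Lemma A.6 otherwise. For the last assertion, always use Lemma A.6. If $c$ is small enough, then $\chi^2(P_j,P_0)\le\eta^2/4$ for every $j$. Since $p\ge n$,

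$$E_0\big(dP_j^n/dP_0^n\big)^2\le\exp(n\eta^2/4)\le p^{1/2}.$$

Among any disjoint events $S_1,\dots,S_p$, some $S_j$ has $P_0^n(S_j)\le1/p$. The Cauchy–Schwarz inequality then gives $P_j^n(S_j)\le p^{-1/4}$.

For the first bound, take $S_j=\{\tilde{\mathcal C}=\{j\}\}$. For the second, let $S_j$ be the event that every $\tilde g_l$ is at distance less than $\epsilon/4$ from its true value under $P_j$. These events are disjoint, because $\|g_j\|_\infty=\epsilon/2$ under $P_j$ and $g_j=0$ under the other laws. ∎
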